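# Towards a Minimal Convergence Proof for AP-Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

The error-driven algorithm for the Average-Precision loss (AP-loss) stops after finitely many steps when the model is linear and the data are separable. The existing proof estimates the ranking weights from both sides and then compares two growth rates. This paper gives a proof that estimates nothing. The algorithm has only finitely many possible update vectors, so there is one fixed point whose squared distance to the weights drops by at least 1 at every step. The proof is a single paragraph with one displayed formula, and it holds for every initialization. As a by-product, the same formula gives a step bound that does not depend on the number of negative boxes, and we show that its constant is optimal.

## 1. Introduction

A one-stage object detector scores a dense set of boxes, most of which are background. To cope with this imbalance, Chen et al. [1] train the detector to rank positive boxes above negative ones and measure the result by the AP-loss. This loss is piecewise constant, so they optimize it with a perceptron-like update instead of a gradient. Their main theorem, Proposition 1 of [1], says that the algorithm terminates for a linear model on linearly separable data.

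However, the loss need not decrease from one step to the next, and the weight of each misranked pair depends on the whole ranking. The proof in [1] controls these weights in three stages. *First*, a lower bound on the largest weight shows, by Cauchy–Schwarz, that $\|\theta^{(t)}\|$ grows at least linearly. *Second*, an upper bound on the update shows that $\|\theta^{(t)}\|^2$ grows at most linearly. *Third*, the two rates are compared.

In this paper, we show that the weights need not be estimated at all. More specifically, every weight is zero or the reciprocal of a rank, so only finitely many update vectors can occur. Each of them has a positive inner product with the separating direction. Hence a single point far enough along that direction is approached by every update. Measuring the distance to such a point is a classical idea of Ridgway [3]. Our step is to apply it to the finite set of whole updates, which removes every estimate specific to the AP-loss. Our contributions are as follows:

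- We give a self-contained, one-paragraph proof of the convergence theorem of [1], for any initialization and any order of the samples.
- We show that no quantitative information is lost. The same formula replaces the factor $M^4$ in the step bound of [1] by about $P^2/4$, where $M$ bounds the number of boxes in a sample and $P$ the number of positive boxes.
- We show by an example that the new factor cannot be lowered for any $P$.

## 2. Related Work

**Convergence of AP-loss:** The proof in Appendix A1 of [1] adapts Novikoff's argument [4]. The journal version [2] restates the theorem and again describes its analysis as a generalization of the perceptron's. We know of no other published proof. Appendix A3 of [1] telescopes a squared distance, but for a modified update, through a convex surrogate and with a prescribed step size. Our proof differs from that of Appendix A1 in three aspects. (1) It follows one monotone quantity instead of two competing ones. (2) It uses no bound on the weights, the margin or the features. (3) It treats all initializations at once.

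**Perceptron Learning Algorithm:** The shortest proof of the perceptron theorem that we know is Ridgway's [3], presented by Block and Levin [5, Section 2]. It shows that the iterates approach a rescaled separator. Bauschke and Tung [6] recently extended it to convex inequalities, and we follow their attribution. The expansion (3) below is Ridgway's, and we claim no novelty for it. We prove it in place and use no result from these works.

**Perceptrons for Ranking:** Treating a structured update as a single perceptron example is familiar from Collins [7]. Crammer and Singer [8] update with weighted combinations of misranked pairs. Chaudhuri and Tewari [9] and Kar et al. [10] prove loss bounds for AP and for precision at the top, respectively. These works study different update rules from the one considered here.

## 3. Method

We first fix the notation and recall the algorithm of [1]. Then we state the results, whose proofs are in Appendices A1–A3.

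### 3.1. Ranking Task and AP-Loss

A training sample consists of a finite set $\mathcal P$ of positive boxes and a finite set $\mathcal N$ of negative boxes. Box $k$ has a feature vector $f_k\in\mathbb R^d$, and the linear model gives it the score $s_k=\langle f_k,\theta\rangle$. Let $H(x)=1$ for $x\ge0$ and $H(x)=0$ otherwise. For $i\in\mathcal P$ and $j\in\mathcal N$, put

$$
L_{ij}=\frac{H(s_j-s_i)}{1+\sum_{k\in\mathcal P\cup\mathcal N,\;k\ne i}H(s_k-s_i)}. \tag{1}
$$

The AP-loss of the sample is $\frac1{|\mathcal P|}\sum_{i,j}L_{ij}$. The sample is *erroneous* at $\theta$ if some $L_{ij}$ is nonzero, that is, if $s_i\le s_j$ for some $i\in\mathcal P$ and $j\in\mathcal N$.

The training set is *linearly separable* if some $\theta^*$ satisfies $\langle f_i-f_j,\theta^*\rangle>0$ for every sample and all of its pairs $i\in\mathcal P$, $j\in\mathcal N$. For a finite training set, this is equivalent to the margin condition of [1].

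### 3.2. Optimization Algorithm

Starting from $\theta^{(0)}$, each step selects an erroneous sample and performs

$$
\theta\leftarrow\theta+g,\qquad g=\sum_{i\in\mathcal P}\sum_{j\in\mathcal N}L_{ij}\,(f_i-f_j). \tag{2}
$$

The algorithm stops when no sample is erroneous, so that all AP-losses are zero. In [1] the sample is selected at random. We allow any selection rule.

### 3.3. Analyses

**Convergence:** The following is the theorem of [1], with its conventions made explicit.

**Proposition 1.** *From any $\theta^{(0)}$, algorithm (2) stops after finitely many steps, provided that:*

*(1) the scores are linear in $\theta$;*

*(2) the training set is finite and linearly separable.*

The proof is in Appendix A1 and depends on nothing else in this paper.

**Number of Steps:** Suppose that every sample has at most $P$ positive boxes, and that all positive–negative pairs satisfy

$$
\|f_i-f_j\|\le D,\qquad \langle f_i-f_j,e\rangle\ge\gamma>0
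$$

for a unit vector $e$. If the samples have at most $M$ boxes and $\theta^{(0)}=0$, the constants in the proof of [1] give at most $M^4D^2/\gamma^2$ steps. Choosing the fixed point of our proof explicitly gives a better bound.

**Proposition 2.** *Under these assumptions, algorithm (2) started at $0$ makes at most $\kappa_P D^2/\gamma^2$ steps, where*

$$
\kappa_P=\frac{(P^2+P+1)^2}{4P(P+1)}.
$$

*For each $P\ge1$, the statement is false with any smaller constant.*

The upper bound is proved in Appendix A2, and its optimality in Appendix A3. Note that $\kappa_P\le P(P+1)$ and $\kappa_P\sim P^2/4$. The number of negative boxes does not enter the bound.

## 4. Comparison

Table 1 compares our proof with that of [1]. It also lists the direct adaptation of Ridgway's proof, in which the separator is rescaled by explicit constants. That is the natural competing route, and we carry it out in Appendix A2.

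| Ingredient | Proof in [1] | Ridgway with constants (A2) | Our proof (A1) |
|---|---|---|---|
| Quantities followed over time | 2 | 1 | **1** |
| Lower estimate of the weights | yes | yes | **no** |
| Upper estimate of the update | yes | yes | **no** |
| Margin and diameter constants | yes | yes | **no** |
| Comparison of growth rates | yes | no | **no** |
| Separate remarks for $\theta^{(0)}\ne0$ | yes | no | **no** |
| Finiteness of the set of updates | no | no | yes |

*Table 1. What each proof of Proposition 1 uses.*

There is little room for further shortening. With one positive and one negative box per sample, (2) is the ordinary perceptron with step size $1/2$. Every proof of Proposition 1 therefore proves the perceptron theorem. We do not claim to shorten that classical case. Our proof handles the full AP-loss algorithm at essentially the same length.

## 5. Conclusion

In this paper, we proved the convergence theorem for the AP-loss algorithm from one observation, that its updates form a finite set, and one expansion of a square. The same expansion gives the optimal worst-case constant in the number of steps, regardless of the amount of background.

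## A1. Convergence

**Proposition 1.** *From any $\theta^{(0)}$, algorithm (2) stops after finitely many steps, provided that:*

*(1) the scores are linear in $\theta$;*

*(2) the training set is finite and linearly separable.*

*Proof.* Each $L_{ij}$ is $0$ or the reciprocal of a positive integer no larger than the sample size, so only finitely many updates $g$ are possible. Each of them has $\langle g,\theta^*\rangle>0$, because its coefficients $L_{ij}$ are nonnegative and not all zero. Hence a large enough multiple $u$ of $\theta^*$ satisfies $2\langle g,u\rangle\ge\|g\|^2+1$ for all of them. The update made at $\theta$ involves only pairs with $s_i\le s_j$, so $\langle g,\theta\rangle\le0$, and

$$
\|\theta+g-u\|^2-\|\theta-u\|^2=2\langle g,\theta\rangle-2\langle g,u\rangle+\|g\|^2\le-1. \tag{3}
$$

A squared distance cannot become negative, so there are at most $\|\theta^{(0)}-u\|^2$ steps. ∎

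***Remark 1.*** The proof uses only that the coefficients take finitely many nonnegative values, vanish when $s_i>s_j$, and do not all vanish on an erroneous sample. It therefore also covers any constant positive learning rate, normalization by $|\mathcal P|$, and arbitrary tie-breaking in the ranking.

## A2. Bound on the Number of Steps

We prove the upper bound in Proposition 2. Put $\alpha=1/(P+1)$. For an erroneous sample, let

$$
w=\sum_{i,j}L_{ij}=\sum_{i\in\mathcal P}\frac{n_i}{p_i+n_i},
$$

where $p_i$ and $n_i$ count the positive and the negative boxes with score at least $s_i$. Here $1\le p_i\le P$, and some $n_i$ is at least $1$. Thus $\alpha\le w\le P$.

Take $u=\frac{(\alpha+P)D^2}{2\gamma}\,e$. Since $\langle g,\theta\rangle\le0$, $\langle g,e\rangle\ge w\gamma$ and $\|g\|\le wD$, the identity in (3) gives

$$
\begin{aligned}
\|\theta+g-u\|^2-\|\theta-u\|^2&\le-D^2\big((\alpha+P)w-w^2\big)\\
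&=-D^2\big(\alpha P+(w-\alpha)(P-w)\big)\le-\alpha PD^2.
\end{aligned}
$$

The last step is the usual device from the proof of the Kantorovich inequality. The number of steps is therefore at most $\|\theta^{(0)}-u\|^2/(\alpha PD^2)$. For $\theta^{(0)}=0$ this equals

$$
\frac{(\alpha+P)^2}{4\alpha P}\cdot\frac{D^2}{\gamma^2}=\kappa_P\frac{D^2}{\gamma^2}.\qquad ∎
$$

## A3. An Example Showing That the Constant Is Optimal

As in the standard worst case for the perceptron, we make every update orthogonal to the current weights. We use a phase of large steps followed by a phase of small ones.

Fix $P,N\ge1$ and a unit vector $e\in\mathbb R^3$. Put $\alpha=1/(P+1)$ and $\beta=PN/(P+N)$, so that $\alpha\le\frac12\le\beta$. Both numbers are rational, so there are arbitrarily large positive integers $k,m$ with $k\beta=m\alpha=:z$. Set

$$
\rho=\frac{4z}{\alpha+\beta},\qquad \gamma=\frac1{\sqrt{1+\rho}}.
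$$

**The samples.** Suppose that $a$ is a unit vector with $\langle a,\theta\rangle=0$ and $\langle a,e\rangle=\gamma$. We use two kinds of sample.

- A *large* sample has $P$ positives at $a$ and $N$ negatives at $0$. All scores tie, so $L_{ij}=1/(P+N)$ and $g=\beta a$.
- A *small* sample has one positive at $a$, $P-1$ positives at $e$, and one negative at $0$. If $\langle\theta,e\rangle>0$, only the positive at $a$ is misranked. Its denominator in (1) is $P+1$, so $g=\alpha a$.

Both kinds satisfy the assumptions of Proposition 2 with $D=1$ and margin $\gamma$.

**The run.** Starting at $0$, we make $k$ large steps and then $m$ small steps, choosing a new $a$ each time. After $x$ large and $y$ small steps, orthogonality gives

$$
\langle\theta,e\rangle=\gamma W,\quad \|\theta\|^2=S,\qquad\text{where } W=x\beta+y\alpha,\quad S=x\beta^2+y\alpha^2.
$$

In particular, $\langle\theta,e\rangle>0$ throughout the second phase.

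It remains to check that $a$ exists at each step. This is clear at $\theta=0$. Otherwise, the projection of $e$ onto the plane $\theta^\perp$ has squared length $1-\gamma^2W^2/S$, and $a$ exists whenever this is at least $\gamma^2$. That condition is $W^2-\rho S\le0$.

The function $W^2-\rho S$ is convex in $(x,y)$. It vanishes at $(0,0)$ and at $(k,m)$, and at $(k,0)$ it equals $z^2\big(1-\frac{4\beta}{\alpha+\beta}\big)<0$. Hence it is nonpositive on the two segments $(0,0)\to(k,0)\to(k,m)$ that the run follows.

**The count.** The $k+m$ samples constructed above form a finite training set. On it, the algorithm has a run of $T\ge k+m$ steps, and

$$
\gamma^2T\ge\gamma^2z\Big(\frac1\beta+\frac1\alpha\Big)=\frac{\rho}{1+\rho}\cdot\frac{(\alpha+\beta)^2}{4\alpha\beta}.
$$

Let $z\to\infty$ and then $N\to\infty$. Then $\rho\to\infty$ and $\beta\to P$, so the right side tends to $\kappa_P$. This completes the proof of Proposition 2. ∎
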